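# CLOSING THE GRAPH OF CLARKE'S SUBGRADIENT MULTIFUNCTION WHILE KEEPING CONVEXITY

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Subgradient calculus, normal cones, singular subgradients, closed graph, optimal value functions, transfinite iteration.

## 1. INTRODUCTION

For a locally Lipschitzian function, Clarke's subgradient multifunction [4] has convex values and closed graph. Without Lipschitz continuity the graph need not be closed, as Rockafellar showed for normal cones in [12, p. 150]. This defect shapes his subgradient calculus [13]. Proposition 2.2 there admits limits of subgradients only under a pointedness assumption. The chain rule of theorem 7.1 needs a second multiplier rule, in which a normal cone is replaced by subgradients of a distance function so that a limit can be taken. The later theory [11, 14] obtains a closed graph by giving up convexity.

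We ask what it takes to keep both properties. Every multifunction has a smallest extension with convex values and closed graph. It is reached by repeated rounds, each of which closes the graph and then takes closed convex hulls of the values. Repetition is needed because the second operation can undo the first. How many rounds do normal cones and subgradients require, and which rules of [13] hold for the result?

We determine the worst case in every dimension, for closed sets $C\subset R^n$ and lower semicontinuous functions on $R^n$.

| Multifunction | $n=1$ | $n=2$ | $n\geq 3$ |
|---|---|---|---|
| Normal cones | 0 | 1 | $n-1$ |
| Subgradients and singular subgradients together | 0 | 2 | $n$ |
| Subgradients alone | 0 | 2 | every countable ordinal occurs |

The last entry is the main result. It is attained by continuous optimal value functions of $C^\infty$ programs. For $n\geq3$ we also prove that stationarity with respect to the smallest extension is not a Borel property of a continuous function. Thus the singular subgradients of [13] make the difference between a construction with $n$ steps and a transfinite one.

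Both extensions of the subgradient set obey the sum rule and the chain rule for $C^1$ mappings, under a strengthened qualification condition. The chain rule for Lipschitzian mappings fails for every extension with closed graph.

The upper bounds $n-1$ and $n$ are essentially a theorem of Brown [2] in polar form (remark 2.1). The new points are their sharpness, the last row of the table, the realization theorem in Section 4, and the calculus.

Our notation is that of [13]. The cone of limiting proximal normals to $C$ at $x$ is $\hat N_C(x)$, and $N_C(x)=\operatorname{cl\,co}\hat N_C(x)$. A closed convex cone is *pointed* if it includes no line. For lower semicontinuous $f:R^n\to R\cup\{\infty\}$ with $f(x)$ finite, put

$$K_f(x):=N_{\operatorname{epi}f}(x,f(x)),$$

so that

$$\partial f(x)=\{y\mid (y,-1)\in K_f(x)\},\qquad \partial^\infty f(x)=\{y\mid (y,0)\in K_f(x)\}.\tag{1.1}$$

In terms of limiting and singular limiting proximal subgradients,

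$$\partial f(x)=\operatorname{cl\,co}[\hat\partial f(x)+\hat\partial^\infty f(x)].\tag{1.2}$$

We regard $\partial f$ and $K_f$ as multifunctions on $X_f:=\operatorname{dom}f$, with the metric of the graph of $f$. Convergence in $X_f$ thus means $x^j\to x$ and $f(x^j)\to f(x)$, as in [13, proposition 2.2].

Let $S$ be a multifunction from a separable metric space $X$ to $R^m$, with empty values allowed. Define

$$\operatorname{Ls}S(x):=\{y\mid \exists x^j\to x,\ y^j\in S(x^j),\ y^j\to y\},\qquad S'(x):=\operatorname{cl\,co}\operatorname{Ls}S(x).$$

The graph of $\operatorname{Ls}S$ is the closure of the graph of $S$. We call $S$ *closed at* $x$ if $\operatorname{Ls}S(x)=S(x)$. For ordinals $\alpha$ set

$$S^{(0)}:=S,\qquad S^{(\alpha)}:=\Big(\bigcup_{\beta<\alpha}S^{(\beta)}\Big)'\quad(\alpha>0).\tag{1.3}$$

The *rank* $\rho(S)$ is the least $\alpha$ with $S^{(\alpha+1)}=S^{(\alpha)}$, and $\bar S:=S^{(\rho(S))}$. The rows of the table refer to $\rho(N_C)$, $\rho(K_f)$ and $\rho(\partial f)$. For $S=\partial f$ we write $\partial^{(\alpha)}f$ and $\bar\partial f$. The sets obtained from $\bar K_f$ as in (1.1) are denoted by $\tilde\partial f$ and $\tilde\partial^\infty f$.

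## 2. TECHNICAL PRELIMINARIES

**PROPOSITION 2.1.** The rank $\rho(S)$ is a countable ordinal, and $\bar S$ is the smallest multifunction including $S$ that has convex values and closed graph. The operations $S\mapsto S^{(\alpha)}$ commute with restriction to open subsets of $X$.

*Proof.* One has $T'=T$ exactly when $T$ has convex values and closed graph. If such a $T$ includes $S$, it includes every $S^{(\alpha)}$, by induction.

Let $G_\alpha$ be the closure of the graph of $S^{(\alpha)}$. The union of the sets $G_\alpha$, $\alpha<\omega_1$, has a countable dense subset, which lies in a single $G_\alpha$. Then $G_{\alpha+1}=G_\alpha$. The graph of $S^{(\alpha+1)}$ lies between these two sets, so it is closed and $\rho(S)\leq\alpha+1$. The last assertion is immediate from the definitions. ■

In particular $\partial f\subset\bar\partial f\subset\tilde\partial f$. For an indicator function,

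$$\bar\partial\delta_C=\tilde\partial\delta_C=\tilde\partial^\infty\delta_C=\bar N_C.\tag{2.1}$$

Limits of sets will be taken in the Painlevé–Kuratowski sense. Every sequence of closed convex cones in $R^m$ has a subsequence converging to a closed convex cone [14, Chapter 4].

**PROPOSITION 2.2.** Let $K=\operatorname{cl\,co}H$, where $H$ has closed graph and its values are cones in $R^m$ containing $0$. Let $k\geq0$ be an integer, and suppose $x^j\to x$ and $K^{(k)}(x^j)\to P$. If $P\not\subset K^{(k)}(x)$, then $P\cap K^{(k)}(x)$ includes a subspace of dimension $k+1$.

*Proof.* We use induction on $k$ and pass to subsequences freely. Put $M=H$ if $k=0$, and $M=\operatorname{Ls}K^{(k-1)}$ otherwise. Then $M$ has closed graph and $K^{(k)}=\operatorname{cl\,co}M$. Fix $y\in P\setminus K^{(k)}(x)$ and $y^j\in K^{(k)}(x^j)$ with $y^j\to y$.

We first reduce to the case where there are $k$-dimensional subspaces $L_j$ with

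$$M(x^j)+L_j=M(x^j).\tag{2.2}$$

This is trivial for $k=0$, so let $k\geq1$. For large $j$ we have $y^j\notin K^{(k-1)}(x^j)$, since otherwise $y\in M(x)$. Hence $K^{(k-1)}$ is not closed at $x^j$. By the induction hypothesis, the largest subspace $L_j$ of $K^{(k-1)}(x^j)$ has dimension at least $k$. If its dimension exceeds $k$ infinitely often, a limit of these subspaces lies in $P\cap M(x)$ and we are done. Suppose then that $\dim L_j=k$.

Let $z\in M(x^j)$. If $z\in K^{(k-1)}(x^j)$, then clearly $z+L_j\subset M(x^j)$. Otherwise $z$ belongs to a limit $Q\subset M(x^j)$ of values of $K^{(k-1)}$ along a sequence tending to $x^j$, and $Q\not\subset K^{(k-1)}(x^j)$. By the induction hypothesis, $Q$ includes a $k$-dimensional subspace of $K^{(k-1)}(x^j)$, which must be $L_j$. As $Q$ is a convex cone, $z+L_j\subset Q$. This proves (2.2).

We may suppose $L_j\to L$, so that $L\subset P\cap M(x)$. After a perturbation of $y^j$ tending to $0$, Carathéodory's theorem and (2.2) give

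$$y^j=l^j+z_1^j+\dots+z_m^j,\qquad l^j\in L_j,\quad z_i^j\in M(x^j)\cap L_j^\perp .$$

The vectors $l^j$ are bounded, being projections of $y^j$. If $\mu_j=\max_i|z_i^j|$ had a bounded subsequence, we would get $y\in K^{(k)}(x)$. Hence $\mu_j\to\infty$, and we may suppose $z_i^j/\mu_j\to z_i\in P\cap M(x)\cap L^\perp$. These limits have sum $0$ and do not all vanish. If $z_i\ne0$, then $L+Rz_i$ is the required subspace. ■

**COROLLARY 2.2.1.** For $K$ as above, $\rho(K)\leq m-1$. If $K(x)$ is pointed, then $\bar K=K$ on a neighborhood of $x$.

*Proof.* If $K^{(m-1)}$ were not closed at some point, its value there would be $R^m$, which is absurd. If $K(x)$ is pointed, then $K$ is closed at $x$ by the case $k=0$. The nearby values are then pointed too, since a limit of lines through $0$ is a line. So $K$ has closed graph near $x$. ■

*Remark 2.1.* Under polarity, a round becomes the passage to the inner limit, which is Brown's "derived mapping". The bound $m-1$ can be deduced from his stabilization theorem [2]. We gave a proof because the additional information about $P$ is needed in theorem 5.2. Alternation of graph closure with linear hulls goes back to Glaeser [7]; see [9] for the number of steps in the $C^1$ extension problem. The pointed case for normal cones is due to Rockafellar [12].

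*Remark 2.2.* The familiar regularization $\bigcap_{\delta>0}\operatorname{cl\,co}\bigcup_{d(x',x)<\delta}S(x')$, associated with Cesari's property (Q) [3], gives convex values and closed graph in one step. It is much too large here: applied to the normal lines of a circle, it gives the whole plane at every point. By contrast, $\bar N_C=N_C$ for convex sets, for $C^1$ submanifolds, and whenever $N_C$ already has closed graph.

## 3. NORMAL CONES

Call a mapping $v:C\to R^n$ a *tangent field* if $y\cdot v(x)\leq0$ for every $x\in C$ and every proximal normal $y$ to $C$ at $x$.

**THEOREM 3.1.** For every closed set $C\subset R^n$ one has $\bar N_C=N_C^{(n-1)}$. The polar of $\bar N_C(x)$ is

$$\{v(x)\mid v\text{ is a continuous tangent field on }C\}.$$

*Proof.* The first assertion is corollary 2.2.1 with $H=\hat N_C$.

Let $v$ be a continuous tangent field. The multifunction $x\mapsto\{y\mid y\cdot v(x)\leq0\}$ has convex values and closed graph, and it contains the proximal normals. It therefore includes $N_C$ and $\bar N_C$.

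Conversely, let $w\in\bar N_C(x)^\circ$ and $x^j\to x$ in $C$. The projection $y^j$ of $w$ on $\bar N_C(x^j)$ satisfies $|y^j|^2=w\cdot y^j$ and $w-y^j\in\bar N_C(x^j)^\circ$. Any cluster point $y$ of this bounded sequence lies in $\bar N_C(x)$, so $|y|^2=w\cdot y\leq0$. Thus $y^j\to0$, and the polar multifunction is lower semicontinuous. Michael's theorem [10] says that a lower semicontinuous multifunction on a metric space, with nonempty closed convex values in $R^n$, has a continuous selection through each point of its graph. Such a selection is the required field. ■

All $n-1$ rounds can be needed simultaneously at nearly every point. Below, $E_k$ denotes the span of the first $k$ coordinate vectors.

**THEOREM 3.2.** For every $n\geq2$ there is a Lipschitzian function $g:R^{n-1}\to R$ whose graph $C$ has the following property. At all but countably many points of $C$, the cone $N_C^{(k)}$ is a subspace of dimension $k+1$ for $k=0,\dots,n-1$. In particular $\rho(N_C)=n-1$.

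*Proof.* Put $d=n-1$. Let $a_1,a_2,\dots$ be distinct points dense in $R^d$, and let $y_i=(1,i^{-1},\dots,i^{-(d-1)})$. For $k<d$,

$$E_k+Ry_i\to E_{k+1}\quad\text{as }i\to\infty.\tag{3.1}$$

Take a smooth function $\omega$ on $(0,\infty)$ that equals $\sin\log\log(1/r)$ for small $r$ and vanishes for $r\geq1$. Define

$$g(x)=\sum_i2^{-i}\,\omega(|x-a_i|)\;y_i\cdot(x-a_i).$$

The $i$th term is smooth off $a_i$ and has Lipschitz constant $O(2^{-i})$. Since $r\omega'(r)\to0$ as $r\to0$, its subgradient set at $a_i$ is the segment $2^{-i}[-y_i,y_i]$. It follows that $g$ is strictly differentiable outside $\{a_i\}$, and that $\partial g(a_i)$ is a nondegenerate segment parallel to $y_i$.

Index the points of $C$ by $x\in R^d$. Then

$$N_C(x)=\operatorname{span}\{(b,-1)\mid b\in\partial g(x)\}.$$

The inclusion $\subset$ follows from [13, corollary 7.1.1]. For the converse, the vectors $\pm(\nabla g(x'),-1)$ are regular normals wherever the gradient exists, so they belong to $\hat N_C(x')$, and $\partial g(x)$ is the convex hull of the limits of gradients.

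We claim that

$$N_C^{(k)}(x)=N_C(x)+(E_k\times\{0\})\qquad(0\leq k\leq d).\tag{3.2}$$

Assume this for some $k<d$, and let $x^j\to x$ with $x^j\neq x$. Elements of $N_C^{(k)}(x^j)$ have the form $\lambda_j(b^j,-1)+(e^j,0)$ with $b^j\in\partial g(x^j)$. Here $e^j\in E_k+Ry_i$ if $x^j=a_i$, and $e^j\in E_k$ otherwise. Each index $i$ occurs only finitely often.

If these elements converge, so do the $\lambda_j$, and a subsequence of $b^j$ converges to a point of $\partial g(x)$. By (3.1) the limit lies in $N_C(x)+(E_{k+1}\times\{0\})$. On the other hand, (3.1) and the density of $\{a_i\}$ give $E_{k+1}\times\{0\}\subset\operatorname{Ls}N_C^{(k)}(x)$. This proves (3.2), and the theorem follows. ■

## 4. A REALIZATION THEOREM FOR OPTIMAL VALUE FUNCTIONS

We show next that, from the first round on, subgradients in $d+1$ variables can imitate an arbitrary multifunction into $R^d$. The functions used have the form

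$$f(x,t)=\min_{r,\theta}\{r\mid \psi(x,r)\leq\theta t,\ \theta^2=1\},\qquad (x,t)\in R^d\times R,\tag{4.1}$$

where $\psi$ is of class $C^\infty$.

**THEOREM 4.1.** Let $Z\subset R^d$ be compact and nowhere dense, and let $V$ be any multifunction from $Z$ to $R^d$ with nonempty graph. Put

$$W(z):=\{0\}\cup\{\lambda(v,-1)\mid\lambda>0,\ v\in V(z)\}.$$

There is a finite continuous function $f$ of the form (4.1) such that, for all $z\in Z$ and all ordinals $\alpha\geq1$,

$$\partial^{(\alpha)}f(z,0)=V^{(\alpha)}(z)\times R,\tag{4.2}$$

$$K_f^{(\alpha)}(z,0)=\{(v,\tau,\mu)\mid(v,\mu)\in W^{(\alpha)}(z),\ \tau\in R\}.\tag{4.3}$$

Outside $Z\times\{0\}$, neither multifunction changes after the first round. Moreover $\rho(\partial f)=\max\{1,\rho(V)\}$.

*Proof.* Choose a sequence $(z_j,v_j)$ that is dense in the graph of $V$ and repeats each of its terms infinitely often. Choose pairwise disjoint closed balls $B_j\subset R^d\setminus Z$, where $B_j$ lies within distance $1/j$ of $z_j$ and has center $c_j$ and positive radius at most $1/[j(1+|v_j|)]$. This can be done inductively because $Z$ is closed and nowhere dense.

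The set $Z\cup\bigcup_jB_j$ is closed. The function equal to $0$ on $Z$ and to $v_j\cdot(x-c_j)$ on $B_j$ is continuous on it. Extend it to a continuous function $\varphi:R^d\to[-1,1]$.

Take a $C^\infty$ function $\chi\geq0$ on $R^d\times R$ that is positive exactly on the open set $\{r<\varphi(x)\}$ and is at least $1$ for $r\leq-2$. Take $C^\infty$ functions $\eta_j\geq0$, positive exactly on $\operatorname{int}B_j$, such that $\eta_j$ and $\eta_j\varphi$ have $C^j$ norm at most $2^{-j}$. Put

$$\eta=\sum_j\eta_j,\qquad \psi(x,r)=\int_r^1\chi(x,r')\,dr'+\eta(x)[\varphi(x)-r].\tag{4.4}$$

Then $\psi$ is $C^\infty$. For $r<\varphi(x)$ it is positive with $\partial\psi/\partial r<0$. It vanishes at $r=\varphi(x)$ and is nonpositive for larger $r$. Also $\psi(x,r)\geq-r-2$ for $r\leq-2$.

Consequently the value $f(x,t)$ in (4.1) is the unique $r\leq\varphi(x)$ with $\psi(x,r)=|t|$. These conditions are closed and their solution is locally bounded, so $f$ is continuous. Moreover

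$$\operatorname{epi}f=\{\psi(x,r)\leq t\}\cup\{\psi(x,r)\leq-t\}.$$

The two sets on the right have smooth boundaries, with outer normals $(\nabla_x\psi,\mp1,\partial\psi/\partial r)$. For $t\ne0$, the function $f$ is smooth, and $K_f$ is the corresponding ray of proximal normals. At a graph point with $t=0$, a proximal normal to the union must be normal to both sets, and so is $0$. Hence the limiting normal cone there is the union of the two rays, and $K_f(x,0)$ is their convex hull.

The integral in (4.4) is nonnegative and vanishes at $r=\varphi(x)$, so its gradient vanishes there. Thus $\nabla\psi(x,\varphi(x))$ equals $\eta(x)(v_j,-1)$ on $B_j$, and equals $0$ wherever $\eta(x)=0$. For $x\in\operatorname{int}B_j$ we obtain

$$\begin{aligned}K_f(x,0)&=\{(\lambda v_j,\tau,-\lambda)\mid \eta(x)|\tau|\leq\lambda\},\\ \partial f(x,0)&=\{v_j\}\times[-1/\eta(x),\,1/\eta(x)],\end{aligned}\tag{4.5}$$

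while for $\eta(x)=0$,

$$K_f(x,0)=\{0\}\times R\times\{0\},\qquad\partial f(x,0)=\emptyset.\tag{4.6}$$

We now follow the rounds. Nothing changes where $t\neq0$. Limits of normals from such points already lie in $K_f$, so only limits within the hyperplane $t=0$ matter.

The balls form a locally finite family outside $Z$. By (4.5) and (4.6), the first round changes the values outside $Z\times\{0\}$ only over the boundaries of the balls. Over the boundary of $B_j$ they become

$$\{(\lambda v_j,\tau,-\lambda)\mid\lambda\geq0,\ \tau\in R\}\qquad\text{and}\qquad\{v_j\}\times R.$$

After this round, both multifunctions have closed graph outside $Z\times\{0\}$.

The cluster points of $(z_j,v_j)$ form the closure of the graph of $V$, and $\eta$ takes arbitrarily small positive values in each ball. Therefore the limits at $(z,0)$ of subgradients from outside $Z\times\{0\}$ form exactly $\operatorname{Ls}V(z)\times R$, both before and after the first round. Likewise, the limits of normals from outside, together with the line (4.6), are the triples $(v,\tau,\mu)$ with $(v,\mu)\in\operatorname{Ls}W(z)$. This gives (4.2) and (4.3) for $\alpha=1$.

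In later rounds, new limits can come only from within $Z\times\{0\}$. Both formulas follow by transfinite induction. Finally $\rho(\partial f)\geq1$ by (4.2) and (4.6), which yields the formula for the rank. ■

*Remark 4.1.* The programs just constructed satisfy the hypotheses of the perturbation theorem [13, theorem 8.3] at every parameter $(x,t)$. The boundedness condition follows from $\psi\geq-r-2$ for $r\leq-2$. The constraint qualification holds because the two constraints have linearly independent gradients with respect to $(t,\theta)$.

*Remark 4.2.* There are many constructions of locally Lipschitzian functions with prescribed subgradient sets; see [5] and its references. All such functions have rank $0$. The mechanism in (4.5) is different: it is a ridge whose sides become vertical, so that its subgradient segments tend to lines which are absent from $\partial f$ at the limit point.

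## 5. RANKS OF SUBGRADIENT MULTIFUNCTIONS

We begin with the process that carries the singular subgradients along.

**THEOREM 5.1.** Let $f:R^n\to R\cup\{\infty\}$ be lower semicontinuous. If $n=1$, then $\rho(K_f)=\rho(\partial f)=0$. If $n\geq2$, then $\rho(K_f)\leq n$, with equality for some continuous $f$ of the form (4.1).

*Proof.* The bound $n$ is corollary 2.2.1 with $m=n+1$.

For sharpness let $d=n-1\geq1$, and let $Z$ be a Cantor set on a line in $R^d$. Choose distinct $a_i\in Z$ so that the terms of even index and those of odd index are both dense in $Z$. Put

$$V(a_i)=\{(-1)^i(i^d,i^{d-1},\dots,i)\},\qquad V(z)=\emptyset\ \text{ otherwise}.$$

For $k<d$, the cones $E_k+W(a_i)$ converge to $E_k+R_+e_{k+1}$ along even $i$, and to $E_k-R_+e_{k+1}$ along odd $i$. By induction, $W^{(k)}(z)=W(z)+E_k$ for $k\leq d$. Thus $W^{(d)}$ is a half-space at every $a_i$, but only the hyperplane $E_d$ at the other points of $Z$. Its graph is not closed. By (4.3), $K_f^{(n)}\neq K_f^{(n-1)}$.

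Now let $n=1$. The cones $K_f(x)$ lie in the lower half-plane. By proposition 2.2, closedness can fail at $\bar x$ only if $K_f(\bar x)=R\times\{0\}$, and then $\partial f(\bar x)=\emptyset$. It suffices to show that $\operatorname{Ls}\partial f(\bar x)=\emptyset$ in this case.

Given $\mu>0$, formula (1.2) and lower semicontinuity provide an open interval $I\ni\bar x$ and a number $c>f(\bar x)$ such that all proximal subgradients at points of $I\cap\{f<c\}$ exceed $\mu$ in absolute value. In particular, $f$ has no local minimum at such a point. It follows that $h=\min\{f,c\}$ is quasiconcave on $I$: if $a<x<b$ and $h(x)<\min\{h(a),h(b)\}$, then minimizing $h$ over $[a,b]$ would produce such a local minimum.

Hence $h$ is monotone on a small open interval on each side of $\bar x$. On either interval, the proximal subgradients at points with $f<c$ all have one sign. By (1.2), the sets $\partial f(x)$ at these points lie in $[\mu,\infty)$ or in $(-\infty,-\mu]$. Since $\mu$ is arbitrary, $\operatorname{Ls}\partial f(\bar x)=\emptyset$. So $K_f$ has closed graph, and therefore so does $\partial f$. ■

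In the plane, the process for subgradients alone is still finite.

**THEOREM 5.2.** If $f:R^2\to R\cup\{\infty\}$ is lower semicontinuous, then $\rho(\partial f)\leq2$. Equality holds for some continuous $f$ of the form (4.1).

*Proof.* Write $M_1=\operatorname{Ls}\partial f$, $S_1=\partial^{(1)}f$ and $M_2=\operatorname{Ls}S_1$. It suffices to show that $M_2$ has convex values, for then $\partial^{(2)}f=M_2$ has closed graph. Where $K_f(x)$ is pointed, all three sets equal $\partial f(x)$, by corollary 2.2.1.

Suppose $K_f(x)$ is not pointed. Then $M_1(x)$ is a union of lines. Indeed, a point of $\partial f(x)$ lies on a line in $\partial f(x)$, because $\partial^\infty f(x)$ includes a line. If $y\in M_1(x)\setminus\partial f(x)$, then $(y,-1)$ lies in a limit $P\not\subset K_f(x)$ of nearby cones. By proposition 2.2, $P$ includes a line, necessarily of the form $R(e,0)$. Hence $y+Re\subset M_1(x)$.

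If two of these lines are not parallel, $S_1(x)=R^2$. Otherwise $M_1(x)$ is, in suitable coordinates, the product of $R$ and a closed subset of $R$. So $S_1(x)$ is empty, a line, a strip, a half-plane or the plane. In all cases, including the pointed one,

$$\operatorname{bd}S_1(x)\subset M_1(x).\tag{5.1}$$

We deduce that $\operatorname{bd}M_2(x)\subset M_1(x)$. Let $y\in\operatorname{bd}M_2(x)$. Take $x^j\to x$ and $y^j\in S_1(x^j)$ with $y^j\to y$, and take $y'\notin M_2(x)$ close to $y$. For large $j$ we have $y'\notin S_1(x^j)$, so the segment $[y^j,y']$ meets $M_1(x^j)$ by (5.1). In the limit, $[y,y']$ meets $M_1(x)$. Letting $y'\to y$ gives $y\in M_1(x)$.

Thus $M_2(x)$ is a closed set that includes $S_1(x)$ and has its boundary in $S_1(x)$. It is therefore the union of $S_1(x)$ and some components of the complement of $S_1(x)$. For each of the five shapes listed, every such union is convex.

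For equality, take $d=1$, $Z=\{0\}\cup\{1/j\mid j\geq1\}$, $V(1/j)=\{-j,j\}$ and $V(0)=\emptyset$. Then $V^{(1)}(0)=\emptyset$ and $V^{(2)}(0)=R$. Apply theorem 4.1. ■

In higher dimensions, a convex set can recede to infinity and take its recession directions out of the outer limit. This delays their appearance by a round, and the delay can be repeated.

**THEOREM 5.3.** Let $n\geq3$. For every countable ordinal $\gamma\geq1$ there is a continuous $f:R^n\to R$ of the form (4.1) with $\rho(\partial f)=\gamma$.

*Proof.* We take $n=3$ and $d=2$. For larger $n$, append zero coordinates to the values of $V$.

Identify each subset $z$ of $\mathbb N=\{1,2,\dots\}$ with the point $\big(\sum_{i\in z}3^{-i}\big)e_1$. These points form a Cantor set $Z$. Let $\mathcal F\subset Z$ consist of the finite sets. The *successors* of $s\in\mathcal F$ are the sets $s\cup\{i\}$ with $i>\max s$, where $\max\emptyset=0$. They converge to $s$. Let $w(s)$ be the second largest element of $s$, or $0$ if $s$ has fewer than two elements.

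For $A\subset\mathcal F$ define

$$V_A(z)=\begin{cases}[w(z),\infty)\times R&\text{if }z\in A,\\ [w(z),\infty)\times\{0\}&\text{if }z\in\mathcal F\setminus A,\\ \emptyset&\text{if }z\notin\mathcal F.\end{cases}$$

Let $A^+$ consist of $A$ and all $s$ having infinitely many successors in $A$. We claim that

$$(V_A)'=V_{A^+}.\tag{5.2}$$

Suppose $s^j\to z$ and $y^j\in V_A(s^j)$ converges. Then $w(s^j)$ is bounded. Along a subsequence, either $s^j=z$, or $s^j=s\cup\{i_j\}$ with $s$ fixed and $i_j\to\infty$. In the second case $z=s$ and $w(s^j)=\max s\geq w(s)$.

Hence $\operatorname{Ls}V_A$ is empty outside $\mathcal F$. At $s\in\mathcal F$ it equals $V_A(s)$, unless infinitely many successors of $s$ lie in $A$. In that case it equals

$$V_A(s)\cup\big([\max s,\infty)\times R\big),$$

whose closed convex hull is $[w(s),\infty)\times R$. This proves (5.2). By transfinite induction,

$$V_A^{(\alpha)}=V_{A_\alpha},\qquad\text{where }A_0=A,\quad A_\alpha=\Big(\bigcup_{\beta<\alpha}A_\beta\Big)^+.\tag{5.3}$$

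It remains to find $A$ such that $\emptyset$ first enters $A_\alpha$ at $\alpha=\gamma$, and no element enters later. The successor relation makes $\mathcal F$ a tree with root $\emptyset$. The subtree rooted at any element is isomorphic to the whole tree, and the entry time of that element depends only on its subtree.

We argue by induction, starting with $A=\{\emptyset\}$ for $\gamma=0$. For $\gamma>0$, choose ordinals $\gamma_1\leq\gamma_2\leq\dots<\gamma$ with $\sup_i(\gamma_i+1)=\gamma$. Place a copy of the set for $\gamma_i$ in the subtree rooted at $\{i\}$, and let $A$ be the union of these copies. The root enters at the least $\alpha$ exceeding infinitely many $\gamma_i$, which is $\gamma$. All other entries occur earlier. Thus $\rho(V_A)=\gamma$, and theorem 4.1 applies. ■

*Remark 5.1.* The operation $A\mapsto A^+$ is sequential closure in the space $S_\omega$ of Arhangel'skiĭ and Franklin [1], and the final induction is the usual proof that this space has sequential order $\omega_1$. Formulas (5.2) and (4.2) transfer that operation to subgradients.

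*Remark 5.2.* The two extensions of $\partial f$ can differ. For $A=\{\{i,i+1\}\mid i\in\mathbb N\}$ one has $A^+=A$, so $\bar\partial f(0)=[0,\infty)\times\{0\}\times R$. But the closures of the cones $W(\{i,i+1\})$ contain $(0,\pm1,0)$. By (4.3), $\tilde\partial f(0)\supset[0,\infty)\times R\times R$.

One might hope for a shorter description of $\bar\partial f$ by other means. The next result excludes any description that depends on $f$ in a Borel measurable way.

**THEOREM 5.4.** Let $n\geq3$, and give the space of continuous functions on $R^n$ the topology of locally uniform convergence. Then $\{f\mid 0\in\bar\partial f(0)\}$ is not a Borel set, nor even an analytic one.

*Proof.* Again it suffices to write out the case $n=3$. Carry out the construction of theorem 4.1 for $V_{\mathcal F}$, with $(z_j,v_j)$ running through all points of its graph for which $v_j$ has rational coordinates. Given $A\subset\mathcal F$, delete from (4.4) those $\eta_j$ with $v_j\notin V_A(z_j)$. The remaining pairs are dense in the graph of $V_A$, so the resulting function $f_A$ satisfies (4.2) for $V_A$.

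Whether $\eta_j$ is deleted depends on $A$ only through the condition $z_j\in A$. Hence $\psi$ is jointly continuous in $(A,x,r)$, where subsets of $\mathcal F$ carry the product topology. The argument for continuity of $f$ then shows that $f_A(x,t)$ is jointly continuous. So $A\mapsto f_A$ is continuous. Writing $A_\infty=\bigcup_\alpha A_\alpha$, we have from (5.3)

$$(0,1,0)\in\bar\partial f_A(0)\iff\emptyset\in A_\infty.\tag{5.4}$$

Let $T$ be a tree on $\mathbb N$, that is, a set of finite sequences closed under initial segments. Let $A(T)$ consist of the sets $\{s_1<\dots<s_k\}$ for which no $(\sigma_1,\dots,\sigma_k)\in T$ satisfies $\sigma_i\leq s_i$ for all $i$. Each membership condition involves finitely many sequences, so $T\mapsto A(T)$ is continuous. We claim that $\emptyset\in A(T)_\infty$ if and only if $T$ has no infinite branch.

Suppose $(\sigma_i)$ is an infinite branch. Consider the family of sets $\{s_1<\dots<s_k\}$ with $s_i\geq\sigma_i$ for all $i$. It contains $\emptyset$, misses $A(T)$, and contains all but finitely many successors of each of its members. By induction it misses every $A(T)_\alpha$.

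Conversely, every element outside $A(T)_\infty$ has a successor outside $A(T)_\infty$. If $\emptyset\notin A(T)_\infty$, we therefore obtain $s_1<s_2<\cdots$ with no initial segment in $A(T)$. The finitely branching tree $\{\sigma\in T\mid\sigma_i\leq s_i\text{ for all }i\}$ is then infinite. By König's lemma it has an infinite branch.

Adding a linear function to $f$ translates $\bar\partial f$. By (5.4), the inverse image of the set in the theorem under the continuous mapping $T\mapsto f_{A(T)}-x_2$ is thus the set of trees without infinite branches. That set is not analytic [8, Section 27.A]. Since continuous inverse images of analytic sets are analytic, the theorem follows. ■

These phenomena need data that are not semialgebraic.

**PROPOSITION 5.5.** If $f:R^n\to R\cup\{\infty\}$ is lower semicontinuous and semialgebraic, then $\rho(\partial f)\leq n$.

*Proof.* A closed-valued semialgebraic multifunction on a semialgebraic set is continuous outside a subset of smaller dimension [6]. Identify $X_f$ with the graph of $f$. For finite $k$, the multifunction $\partial^{(k)}f$ is semialgebraic, and so is the set $\Sigma_k$ where it is not closed. We have $\dim\Sigma_0<n$.

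Outside $\Sigma_k$ one has $\partial^{(k+1)}f=\partial^{(k)}f$. So a sequence showing that $\partial^{(k+1)}f$ is not closed at a point must eventually lie in $\Sigma_k$. Thus each point of $\Sigma_{k+1}$ either belongs to $(\operatorname{cl}\Sigma_k)\setminus\Sigma_k$ or is a discontinuity of $\partial^{(k+1)}f$ restricted to $\Sigma_k$. The dimension drops at each step until the set is empty, and hence $\Sigma_n=\emptyset$. ■

## 6. CALCULUS RULES

The minimality in proposition 2.1 lets us prove calculus rules without following the rounds. The next theorem contains the counterparts of the sum rule and the partial subgradient rule [13, theorems 8.1 and 8.2], and of the chain rule for $C^1$ mappings.

**THEOREM 6.1.** Let $p(x)=\sum_{i=1}^q g_i(G_i(x))$, where $g_i:R^{m_i}\to R\cup\{\infty\}$ is lower semicontinuous and $G_i:R^n\to R^{m_i}$ is continuously differentiable. Suppose $p(\bar x)$ is finite and

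$$y_i\in\tilde\partial^\infty g_i(G_i(\bar x)),\quad\sum_i y_i\nabla G_i(\bar x)=0\quad\Longrightarrow\quad y_1=\dots=y_q=0.\tag{6.1}$$

Then, with $D$ standing for any one of $\bar\partial$, $\tilde\partial$ and $\tilde\partial^\infty$,

$$Dp(\bar x)\subset\sum_i Dg_i(G_i(\bar x))\,\nabla G_i(\bar x).\tag{6.2}$$

*Proof.* If $x^j\to x$ in $X_p$, lower semicontinuity forces each summand of $p$ to converge to its value at $x$. Thus $G_i$ is continuous from $X_p$ to $X_{g_i}$.

There are an open neighborhood $U$ of $\bar x$ in $X_p$ and a constant $c$ such that

$$\sum_i|y_i|\leq c\Big(\Big|\sum_i y_i\nabla G_i(x)\Big|+\lambda\Big)\tag{6.3}$$

whenever $x\in U$ and $(y_i,-\lambda)\in\bar K_{g_i}(G_i(x))$ for all $i$. Otherwise we could normalize a sequence of violations by $\sum_i|y_i|=1$ and pass to the limit. Since each $\bar K_{g_i}$ has closed graph, this would contradict (6.1).

For $x\in U$ define

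$$P(x)=\Big\{\Big(\sum_i y_i\nabla G_i(x),-\lambda\Big)\ \Big|\ (y_i,-\lambda)\in\bar K_{g_i}(G_i(x))\text{ for all }i\Big\},$$

$$Q(x)=\sum_i\bar\partial g_i(G_i(x))\,\nabla G_i(x).$$

Both multifunctions have convex values. Both have closed graph over $U$, because (6.3) keeps the vectors $y_i$ bounded along convergent sequences. For $Q$ we use $\lambda=1$ and $\bar\partial g_i\subset\tilde\partial g_i$.

Write $p=g\circ G$, with $G=(G_1,\dots,G_q)$ and $g$ the separable sum of the $g_i$. By (6.3) with $\lambda=0$ and the inclusions $\subset$ in [13, proposition 2.5], the qualification condition of [13, corollary 7.1.2] holds at every $x\in U$. That corollary gives the inclusion (6.2) at $x$ for $D=\partial$ and for $D=\partial^\infty$. Hence $K_p\subset P$ and $\partial p\subset Q$ on $U$.

Proposition 2.1 now yields $\bar K_p\subset P$ and $\bar\partial p\subset Q$ on $U$. These are the three assertions. ■

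**COROLLARY 6.1.1.** Let $\bar x\in C=C_1\cap\dots\cap C_q$, with each $C_i\subset R^n$ closed. Suppose vectors $y_i\in\bar N_{C_i}(\bar x)$ have sum $0$ only when all of them vanish. Then

$$\bar N_C(\bar x)\subset\bar N_{C_1}(\bar x)+\dots+\bar N_{C_q}(\bar x).$$

*Proof.* Apply the theorem to indicator functions and use (2.1). ■

The remaining differences from [13] cannot be removed.

**PROPOSITION 6.2.**

(a) Corollary 6.1.1 is false if $\bar N_{C_i}$ is replaced by $N_{C_i}$ in its hypothesis.

(b) Let $\mathcal N$ assign to every closed set $C$ a multifunction $\mathcal N_C\supset N_C$ with closed graph. Then the inverse image rule [13, corollary 7.1.3], for a Lipschitzian mapping that is strictly differentiable at the given point, fails for $\mathcal N$.

(c) If in addition $\mathcal N_C=N_C$ for $C^\infty$ submanifolds, then the closed convex hull estimates for unions and projections [13, corollaries 6.3.1 and 3.1.2] fail for $\mathcal N$.

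*Proof.* Let $b(t)=e^{-1/t^2}\sin(1/t)$, with $b(0)=0$. This is a $C^\infty$ function with $b'(0)=0$, and it has simple zeros tending to $0$.

(a) In $R^3$ take $C_1=\{x_3=x_1^2|x_2|\}$ and $C_2=\{x_2=b(x_1)\}$. Then $N_{C_1}(0)=Re_3$ and $N_{C_2}(0)=Re_2$, so the weaker hypothesis holds. The continuous tangent fields $(1,0,2x_1|x_2|)$ and $(1,b'(x_1),0)$ and their negatives show, by theorem 3.1, that both cones $\bar N_{C_i}(0)$ lie in $e_1^\perp$.

The intersection is the curve $(t,b(t),t^2|b(t)|)$, which has corners tending to $0$. At a corner the limiting normals include two distinct planes, so the normal cone is $R^3$. Therefore $\bar N_{C_1\cap C_2}(0)=R^3$.

(b) The function $G(x)=x_2-|b(x_1)|$ is locally Lipschitzian on $R^2$ and strictly differentiable at $0$, with $\nabla G(0)=e_2$. The curve $E=G^{-1}(0)$ has corners tending to $0$, so $\mathcal N_E(0)=R^2$. The rule would give $\mathcal N_E(0)\subset Re_2$.

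(c) The curves $\{x_2=0\}$ and $\{x_2=b(x_1)\}$ both have normal line $Re_2$ at $0$. They cross transversally at points tending to $0$, so their union $E$ has $\mathcal N_E(0)=R^2$. This violates the estimate for unions. Placing the curves at different heights in $R^3$ exhibits $E$ as the projection of a $C^\infty$ submanifold with bounded height. The estimate for projections would again give $\mathcal N_E(0)\subset Re_2$. ■
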